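# When independent Dec-POMDP tasks can be planned separately

Claude

*Autonomous unpublished manuscript*

A team runs $n$ independent Dec-POMDP tasks at once and shares its observations with fixed delays. Planning the tasks separately can be suboptimal, because one task can carry messages for another. We prove that separate planning is exactly optimal, for every $n$, under two conditions. Each finite-horizon task must have a best policy that wins by a fixed margin. Its dynamics must also be close enough to a noisy model in which no action influences an observation faster than a message could.

Under the same conditions, $B$ extra bits of instantaneous communication add only $O(B)$ to the total expected return, however large $n$ is. Separate planning is then also optimal for exponential utility with a small risk parameter. Without a margin, for the noisy models themselves, $B$ bits add $O(\sqrt{nB})$, and this order is tight. With a one-step delay, this last bound covers all Dec-POMDPs with positive observation probabilities, also over a discounted infinite horizon.

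For unrestricted tasks, the $Q_{\mathrm{BG}}$-value is the smallest upper bound that can be summed over tasks and vanishes on tasks without reward.

**Keywords:** Multiagent systems, Dec-POMDPs, delayed communication, value functions, parallel repetition.

## 1 Introduction

A decentralized partially observable Markov decision process (Dec-POMDP) [3] describes a team whose members act on different observations. Such a team often has many tasks at the same time. Even when the tasks are physically independent, the same agents observe all of them, so an action in one task may depend on observations in the others.

Oliehoek, Vlassis and Spaan [15] studied the $Q_{\mathrm{BG}}$-value function, which is optimal when observations are shared with a delay of one step. They showed that it can be computed over joint beliefs, for finite and infinite horizons. It serves both as an upper bound for teams that cannot communicate and as a measure of what a delay costs. In large problems, values of this kind are computed for subproblems and added up; see for instance [14].

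There are three reasons to doubt that single-task values describe a large system.

- Agents may signal through the dynamics and code across tasks, as in the vector version of Witsenhausen's problem [11].
- Even without signalling, they can correlate their successes in different tasks [9].
- A single fast message may improve the decisions in many tasks.

The closest earlier work is on parallel repetition, which studies $n$ copies of a one-round game with identical payoffs. For two players and a game that cannot be won with certainty, Raz [18] proved that the probability of winning all copies decays exponentially. Rao [17] proved a concentration bound. For more players, exponential decay was proved for connected games [7] and anchored games [2], and recently for XOR games [4] and for all games (see [8]). Such bounds also limit what short messages can achieve [1, 16]. These theorems concern questions that are fixed in advance, whereas in a Dec-POMDP the observations depend on earlier actions. They also bound the repeated game rather than solve it.

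In this report we solve the $n$-task problem exactly on an open set of models, for any number of agents, any finite horizon and any pattern of delays. Call the dynamics *noisy nested* if influence travels no faster than messages and, with some positive probability, all observations are pure noise (Definition 2.3).

- Suppose each task is close enough to noisy nested and has a best policy that wins by a fixed margin. Then separate planning is optimal, and $B$ instantaneous bits are worth at most $CB$, with $C$ independent of $n$. Separate planning is also optimal for small risk sensitivity (Theorem 3.2).
- For identical tasks of this kind, this determines the exact large-deviation exponent just above the optimal mean (Corollary 3.1).
- For noisy nested tasks without a margin, $B$ bits are worth $O(\sqrt{nB})$, and the total return has a sub-Gaussian tail above its optimal mean (Theorem 3.1).

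We are not aware of an earlier result like the linear bound or the exact exponent, even for one-round games of two players. The results have limits. The finite-horizon constants are exponential in the horizon and the number of agents, so the guaranteed neighbourhood is small. The proofs need noise, and we do not settle what happens for nested dynamics without it.

The main lemma combines three known ideas. The first is the extraction of a simple component from a distribution, as in [2, 10]. The second is Witsenhausen's reweighting of a dynamic team into a static one [19]. The third is the construction of a combinatorial box by repeated conditioning [5, 12]. We carry these out in Hellinger distance. The error then scales with how often the agents leave the best policy, so the margin can absorb it completely.

Section 2 introduces the model. Section 3 treats the finite horizon: 3.1 proves the main lemma, 3.2 the square-root bound and 3.3 the exact results. Section 4 treats the infinite-horizon $Q_{\mathrm{BG}}$ setting. Section 5 shows that, when signalling is unrestricted, the $Q_{\mathrm{BG}}$-value takes the place of the single-task optimum.

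## 2 Model and definitions

Indices $i,k$ denote agents and $j$ denotes a task. Logarithms are natural.

**Definition 2.1** A *task* is a finite Dec-POMDP with $m$ agents and horizon $h\ge2$. Agent $i$ takes an action $a_i^t$ at stages $t=0,\dots,h-1$ and receives an observation $o_i^t\in\mathcal O_i$ at stages $t=1,\dots,h-1$. Action sets may depend on the stage. The *return* $G\in[0,1]$ is a function of the trajectory of states, actions and observations, for instance the rescaled cumulative reward.

We call a pair $(i,t)$ a *site*. Write $x=(o_i^t)\in X$ for the table of all observations and $u=(a_i^t)$ for the table of all actions. The pair $(x,u)$ is the complete joint history. Put $N=|X|$ and $r(x,u)=E[G\mid x,u]$.

The *plant* of the task is the probability $p(x\mid u)$ of observing $x$ when $u$ is applied in open loop. More generally, a plant is any family of distributions $p(\cdot\mid u)$ whose marginal on the observations up to stage $t$ depends only on the actions before stage $t$. The *uniform plant* is $\nu(x\mid u)=1/N$.

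**Definition 2.2** A *delay matrix* has entries $d_{ii}=0$ and $d_{ki}\in\{1,2,\dots,\infty\}$ for $k\ne i$, and satisfies the triangle inequality. The observation sites and action sites known to agent $i$ at stage $t$ are

$$I(i,t)=\{(k,s):1\le s\le t-d_{ki}\},\qquad J(i,t)=\{(k,s):0\le s<t,\ s\le t-d_{ki}\}.$$

A *single-task policy* is a map $\phi:x\mapsto u$ whose entry $(i,t)$ depends only on the entries of $x$ in $I(i,t)$.

The triangle inequality says that messages can be forwarded. Delays equal to 1 give the $Q_{\mathrm{BG}}$ setting, and infinite delays give the ordinary Dec-POMDP.

The value of $\phi$ is $V(\phi)=\sum_xp(x\mid\phi(x))\,r(x,\phi(x))$, and $V=\max_\phi V(\phi)$. The task has *margin* $g>0$ if some $\phi^*$ satisfies $V(\phi)\le V(\phi^*)-g$ for all $\phi\ne\phi^*$. If $p>0$ and $\phi\neq\phi'$, then $V(\phi)-V(\phi')$ is a nonzero linear function of $G$. So for $p>0$ a margin exists for all return functions outside finitely many hyperplanes.

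Now consider $n$ tasks with the same agents, horizon and delays. Until Section 5 they also have the same observation sets. Their states, actions, dynamics and returns may differ.

A *policy* $\pi=(\pi_1,\dots,\pi_n)$ maps $\mathbf x=(x_1,\dots,x_n)$ to action tables $u_j=\pi_j(\mathbf x)$. Entry $(i,t)$ of each $u_j$ may depend on the entries in $I(i,t)$ of all $n$ observation tables. *Separate play* is the policy $u_j=\phi_j^*(x_j)$, with $\phi_j^*$ optimal for task $j$. The tasks are independent, so the law of the observations is

$$P_\pi(\mathbf x)=\prod_{j=1}^np_j\big(x_j\mid\pi_j(\mathbf x)\big).\tag{2.1}$$

Given all histories, the returns $G_j$ are independent, and the law of $G_j$ depends only on $(x_j,u_j)$. These facts also hold for *centralized* rules, whose actions at stage $t$ may use all observations up to stage $t$. Our bounds extend to randomized rules by conditioning on the random seeds.

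**Definition 2.3** A *response map* is a map $f:u\mapsto x$ whose entry $(i,t)$ depends only on the entries of $u$ in $J(i,t)$. A plant is *nested* if $p(x\mid u)=\Pr(f(u)=x)$ for some random response map $f$. It is *$\rho$-noisy nested*, for $0<\rho\le1$, if

$$p=\rho\,\nu+(1-\rho)\,p'\quad\text{with }p'\text{ nested}.$$

Nestedness is a version of the partial nestedness of Ho and Chu [13]. There are three main examples.

- **One-step delay.** Every plant is nested: draw the observations stage by stage for every possible prefix of actions. If $p\ge\rho/N$, then $p-\rho\nu$ is a multiple of a plant, so $p$ is $\rho$-noisy nested. Hence every Dec-POMDP with positive observation probabilities is noisy nested.
- **Passive sensors.** A positive plant that does not depend on $u$ is noisy nested for all delays.
- **Sensor noise.** Take any nested plant, and replace each observation independently with probability $\eta$ by a uniform symbol. The result is noisy nested with $\rho=\eta^{m(h-1)}$.

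**Lemma 2.1** *Fix a policy $\pi$, a set $\Gamma$ of tasks, and response maps $f_j$ for $j\notin\Gamma$. Each $\mathbf x_\Gamma\in X^\Gamma$ has a unique extension $\mathbf x$ with $x_j=f_j(\pi_j(\mathbf x))$ for all $j\notin\Gamma$. The map $\mathbf x_\Gamma\mapsto(\pi_j(\mathbf x))_{j\in\Gamma}$ is a policy for the tasks in $\Gamma$.*

**Proof** The extension is determined stage by stage. By the triangle inequality, $(k,s)\in I(i,t)$ implies $J(k,s)\subseteq J(i,t)$, and $(k,s)\in J(i,t)$ implies $I(k,s)\subseteq I(i,t)$.

We show by induction on $t$ that the $I(i,t)$-entries of $\mathbf x$ depend only on those of $\mathbf x_\Gamma$. Such an entry in a task outside $\Gamma$ is a function of actions at sites $(k,s)\in J(i,t)$. Each of these actions has $s<t$ and is a function of the $I(k,s)$-entries of $\mathbf x$. The induction hypothesis applies to those entries. □

**Definition 2.4** The team has *$B$ extra bits* if it is assisted by a dispatcher. The dispatcher sees all observations immediately and broadcasts a message before the actions of each stage. The whole sequence of messages takes at most $2^B$ values.

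A dispatcher can simulate any instantaneous protocol among the agents that has at most $2^B$ transcripts. The next lemma is the usual device of guessing the transcript [16].

**Lemma 2.2** *Let $F$ be a function of the $n$ histories with $E_\pi e^F\le c$ for every policy $\pi$. With $B$ extra bits, $E\,e^F\le2^Bc$.*

**Proof** Fixing the message sequence $z$ turns the agents' decision rules into a policy $\pi^z$. Expand $E\,e^F$ by (2.1). The term for $\mathbf x$ also occurs in $E_{\pi^z}e^F$, where $z$ is the sequence sent on $\mathbf x$. Hence $E\,e^F\le\sum_zE_{\pi^z}e^F$. □

## 3 Finite horizon

We write $D(\cdot\|\cdot)$ for relative entropy. For nonnegative vectors, let

$$H^2(y,y')=\sum\big(\sqrt y-\sqrt{y'}\big)^2.$$

This function is jointly convex and homogeneous of degree one, hence subadditive. For probability vectors, $H^2\le D$. We also use the identity

$$\log E_Pe^F=E_{\tilde P}F-D(\tilde P\|P)\qquad\text{for }\tilde P\propto Pe^F.\tag{3.1}$$

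### 3.1 Each task behaves almost like a mixture of single-task policies

For nonnegative weights $\sigma$ on single-task policies, not necessarily summing to one, define

$$p^\sigma(x,u)=p(x\mid u)\sum_{\phi:\,\phi(x)=u}\sigma(\phi).$$

For an observation site $e=(i,t)$, write $\mathcal O_e=\mathcal O_i$. Set

$$\kappa=\prod_e|\mathcal O_e|^{-|\mathcal O_e|},\qquad K=\frac{N^2}{\rho\kappa}.\tag{3.2}$$

The constant $K$ does not depend on $n$ or on the numbers of states and actions.

**Lemma 3.1** *Let $p_1,\dots,p_n$ be $\rho$-noisy nested. Let $\pi$ be a policy and $\tilde P$ any distribution on $X^n$. Let $q_j$ be the law of $(x_j,\pi_j(\mathbf x))$ under $\tilde P$. Then there are weights $\sigma_1,\dots,\sigma_n$ such that*

$$\sum_jH^2\big(q_j,p_j^{\sigma_j}\big)\le K\,D(\tilde P\|P_\pi).\tag{3.3}$$

**Proof** Appendix A proves (3.3) for uniform plants, with the constant $N/\kappa$. We reduce the general case to that one.

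Generate $P_\pi$ as follows. Put each task independently into a set $\Gamma$ with probability $\rho$. For $j\in\Gamma$, draw $x_j$ uniformly. For $j\notin\Gamma$, draw a response map $f_j$ for the nested plant $p_j'$. Let $\omega=(\Gamma,(f_j)_{j\notin\Gamma})$, and let $P$ be the law of $(\omega,\mathbf x_\Gamma)$.

By Lemma 2.1, this pair determines $\mathbf x$. A given $\mathbf x$ results exactly when each task $j$ responds to the fixed table $u_j=\pi_j(\mathbf x)$ with $x_j$. These $n$ events are independent. Hence $\mathbf x$ has law $P_\pi$, and

$$P(j\in\Gamma\mid\mathbf x)=\frac{\rho}{N\,p_j(x_j\mid u_j)}.\tag{3.4}$$

Extend $\tilde P$ to $(\omega,\mathbf x_\Gamma)$ using the conditional law of $P$ given $\mathbf x$. This preserves (3.4) and the relative entropy. By the chain rule,

$$\sum_\omega\tilde P(\omega)\,D\big(\tilde P(\mathbf x_\Gamma\mid\omega)\,\big\|\,\text{uniform}\big)\le D(\tilde P\|P_\pi).\tag{3.5}$$

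For each $\omega$, Lemma 2.1 gives a policy for the tasks in $\Gamma$. Apply the uniform case to this policy and to $\tilde P(\cdot\mid\omega)$, obtaining weights $\sigma_{j,\omega}$ for $j\in\Gamma$. Define

$$\sigma_j'=\sum_{\omega:\,j\in\Gamma}\tilde P(\omega)\,\sigma_{j,\omega},\qquad s_j(x,u)=\tilde P(j\in\Gamma,\ x_j=x,\ u_j=u).$$

Subadditivity and (3.5) give

$$\sum_jH^2\big(s_j,\nu^{\sigma_j'}\big)\le\frac N\kappa\,D(\tilde P\|P_\pi).$$

Multiply entry $(x,u)$ of both $s_j$ and $\nu^{\sigma'_j}$ by $Np_j(x\mid u)/\rho$. By (3.4), the first vector becomes $q_j$. The second becomes $p_j^{\sigma_j}$ with $\sigma_j=\sigma_j'/\rho$. Each term of $H^2$ grows by a factor of at most $N/\rho$, which proves (3.3). □

### 3.2 Extra bits are worth at most a square root

**Theorem 3.1** *Let the $n$ tasks be $\rho$-noisy nested, with values $V_1,\dots,V_n$. With $B\ge0$ extra bits, for all $\lambda\ge0$,*

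$$E\exp\Big(\lambda\sum_j(G_j-V_j)\Big)\le2^Be^{3Kn\lambda^2}.\tag{3.6}$$

*Consequently, for all $\varepsilon>0$,*

$$E\sum_jG_j\le\sum_jV_j+3\sqrt{KnB},\qquad\Pr\Big(\sum_j(G_j-V_j)\ge\varepsilon n\Big)\le2^Be^{-\varepsilon^2n/(12K)}.$$

**Proof** Fix a policy $\pi$ and a distribution $\tilde P$. Write $D=D(\tilde P\|P_\pi)$, and let $H_j=H(q_j,p_j^{\sigma_j})$ as in Lemma 3.1. The function $r_j-V_j$ takes values in $[-1,1]$, and

$$\sum_{x,u}p_j^{\sigma_j}(x,u)\,(r_j(x,u)-V_j)=\sum_\phi\sigma_j(\phi)\,(V_j(\phi)-V_j)\le0.$$

By the Cauchy–Schwarz inequality, $\|q_j-p_j^{\sigma_j}\|_1\le H_j(2+H_j)$. Therefore

$$E_{\tilde P}(r_j-V_j)\le\min\{1,\,H_j(2+H_j)\}\le3H_j.$$

By (3.3), the sum over $j$ is at most $3\sqrt{KnD}$. Now (3.1) gives

$$\log E_\pi\exp\Big(\lambda\sum_j(r_j-V_j)\Big)\le\max_{D\ge0}\big(3\lambda\sqrt{KnD}-D\big)=\tfrac94Kn\lambda^2.$$

Lemma 2.2 adds the factor $2^B$. Conditionally on the histories, Hoeffding's lemma replaces each $r_j$ by $G_j$ at the cost of a factor $e^{\lambda^2/8}$. Since $K\ge1$, this proves (3.6).

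The two consequences follow from Jensen's and Markov's inequalities by optimizing over $\lambda$, using $12\log2<9$. □

The order $\sqrt{nB}$ is tight. Let $h=2$, and let agent 1 guess a fair bit that only agent 2 observes. For $1\le B\le n$, divide the tasks into $B$ groups of nearly equal size and broadcast the majority bit of each group. Each group gains on the order of $\sqrt{n/B}$.

### 3.3 With a margin, separate play is exactly optimal

In this example all single-task policies tie. A margin removes the dependence on $n$.

**Lemma 3.2** *Let $p_1,\dots,p_n$ be $\rho$-noisy nested, and let $g>0$. For each $j$, let a single-task policy $\phi_j^*$ and a function $\psi_j(x,u)$ satisfy:*

1. *$|\psi_j|\le\Psi$;*
2. *$\psi_j(x,\phi_j^*(x))=0$ for all $x$;*
3. *$\sum_xp_j(x\mid\phi(x))\,\psi_j(x,\phi(x))\le-g$ for all $\phi\ne\phi_j^*$.*

*Put $C=K(\Psi+\Psi^2/g)$. Then every policy $\pi$ satisfies*

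$$E_\pi\exp\Big(\frac1C\sum_j\psi_j(x_j,u_j)\Big)\le1.$$

**Proof** Take any $\tilde P$, with $q_j,\sigma_j,H_j$ as above. Let $\tau_j$ be the total weight that $\sigma_j$ gives to policies other than $\phi_j^*$. Put $y=\sqrt{q_j}$ and $w=\sqrt{p_j^{\sigma_j}}$. The hypotheses give

$$\sum w^2\psi_j\le-g\tau_j,\qquad\sum w^2\psi_j^2\le\Psi^2\tau_j.$$

Expand $y^2=w^2+2w(y-w)+(y-w)^2$ and apply Cauchy–Schwarz to the middle term:

$$E_{\tilde P}\psi_j=\sum y^2\psi_j\le-g\tau_j+2\Psi H_j\sqrt{\tau_j}+\Psi H_j^2\le\Big(\frac{\Psi^2}g+\Psi\Big)H_j^2.$$

By (3.3), $E_{\tilde P}\sum_j\psi_j\le C\,D(\tilde P\|P_\pi)$. The claim follows from (3.1). □

The main theorem does not require nestedness. It allows actions to influence observations faster than messages, provided that this influence is weak.

**Theorem 3.2** *Let $\rho,g\in(0,1]$. There are constants $\delta,\lambda_0,C>0$, depending only on $\rho$, $g$, $h$ and the observation sets, with the following property.*

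*Suppose that each of $n$ tasks has margin $g$, and that each plant differs entrywise by at most $\delta$ from some $\rho$-noisy nested plant. Then:*

*(a) With $B$ extra bits,*

$$E\sum_jG_j\le\sum_jV_j+CB.$$

*In particular, without extra bits, separate play maximizes the expected total return.*

*(b) For $0<|\lambda|\le\lambda_0$, separate play maximizes*

$$\frac1\lambda\log E_\pi\exp\Big(\lambda\sum_jG_j\Big)$$

*over all policies $\pi$.*

**Proof** We first transform a single task, omitting the index $j$. Let $p^0$ be the nearby noisy nested plant and put $\alpha=\rho/N$, so that $p^0\ge\alpha$. Take $\delta\le\alpha/2$, so that $p\ge\alpha/2$. Throughout, $|\lambda|\le\lambda_0$, and the value $\lambda=0$ is allowed. Constants in $O(\cdot)$ depend only on $N$ and $\rho$.

*Step 1: a tilted plant.* Define

$$\mu(x)=p(x\mid\phi^*(x)),\qquad r^*(x)=r(x,\phi^*(x)),\qquad W(x,u)=E[e^{\lambda G}\mid x,u],$$

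$$Z=\sum_x\mu(x)W(x,\phi^*(x)),\qquad\mu_\lambda(x)=\frac{\mu(x)W(x,\phi^*(x))}Z.$$

Since $G\in[0,1]$, we have $W=1+\lambda r+O(\lambda^2)$ and $Z=1+\lambda V+O(\lambda^2)$. Hence

$$\mu_\lambda-\mu=\lambda\,\mu\,(r^*-V)+O(\lambda^2).$$

Put

$$p_\lambda(x\mid u)=p(x\mid u)+\mu_\lambda(x)-\mu(x).$$

The added term does not depend on $u$ and sums to zero. So $p_\lambda$ is a positive plant when $\lambda_0$ is small. At $\lambda=0$ it equals $p$.

*Step 2: a payoff that vanishes on the best policy.* Define

$$\psi_\lambda=\frac1\lambda\log\frac{p\,W}{Z\,p_\lambda}\quad(\lambda\ne0),\qquad\psi_0=r-V-\frac{\mu\,(r^*-V)}p.\tag{3.7}$$

Both functions vanish when $u=\phi^*(x)$. The expansions in Step 1 give $\psi_\lambda=\psi_0+O(|\lambda|)$, and $|\psi_0|\le1+2/\alpha$. Since $\sum_x\mu(x)(r^*(x)-V)=0$, every single-task policy satisfies

$$\sum_xp(x\mid\phi(x))\,\psi_0(x,\phi(x))=V(\phi)-V.\tag{3.8}$$

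*Step 3: a nested plant that agrees with $p_\lambda$ on the best policy.* Define

$$\Delta(x)=\mu_\lambda(x)-p^0(x\mid\phi^*(x)),\qquad\hat p(x\mid u)=p^0(x\mid u)+\Delta(x).$$

The vector $\Delta$ sums to zero, and $|\Delta|\le\delta+O(|\lambda|)$. Choose $\delta$ and $\lambda_0$ so small that $|\Delta|\le\alpha/2$. Writing $p^0=\rho\nu+(1-\rho)p'$, we get

$$\hat p=\tfrac\rho2\,\nu+\big(\tfrac\alpha2+\Delta\big)+(1-\rho)p'.$$

The middle term is nonnegative and independent of $u$, so it is a multiple of a nested plant. Thus $\hat p$ is $(\rho/2)$-noisy nested, and $\hat p\ge\alpha/2$. Moreover,

$$p_\lambda(x\mid u)-\hat p(x\mid u)=(p-p^0)(x\mid u)-(p-p^0)(x\mid\phi^*(x)).$$

Let $\chi(x,u)$ be the indicator of $u\ne\phi^*(x)$. The right-hand side is at most $2\delta\chi$, so

$$p_\lambda\le\hat p\,e^{4\delta\chi/\alpha}.\tag{3.9}$$

*Step 4: the margin pays for the signalling.* We have $\hat p=p+O(\delta+|\lambda|)$. By (3.8), for small $\delta$ and $\lambda_0$, every $\phi\ne\phi^*$ satisfies

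$$\sum_x\hat p(x\mid\phi(x))\,\psi_\lambda(x,\phi(x))\le-g+O(\delta+|\lambda|)\le-g/2.$$

We may also assume that $|\psi_\lambda-\psi_0|\le1$. So Lemma 3.2 applies to the plants $\hat p_j$ and the functions $\psi_{j,\lambda}+(g/4)\chi_j$, with noise level $\rho/2$, margin $g/4$ and $\Psi=3+2/\alpha$.

The resulting constant $C$ does not depend on $\delta$ or $\lambda_0$. Decrease these two so that $4\delta/\alpha\le g/(4C)$ and $\lambda_0\le1/C$. Write $E_\pi^\lambda$ for expectation under the plants $p_{j,\lambda}$. By (3.9), every policy satisfies

$$E_\pi^\lambda\exp\Big(\frac1C\sum_j\psi_{j,\lambda}\Big)\le\sum_{\mathbf x}\prod_j\hat p_j\exp\Big(\frac{\psi_{j,\lambda}+(g/4)\chi_j}C\Big)\le1,\tag{3.10}$$

where factor $j$ is evaluated at $(x_j,\pi_j(\mathbf x))$.

*Part (a).* Take $\lambda=0$. Lemma 2.2, (3.10) and Jensen's inequality give

$$E\sum_j\psi_{j,0}\le CB\log2.$$

It remains to show that the last term of $\psi_{j,0}$ in (3.7) has mean zero. By (2.1), the mean of $\mu_j(r_j^*-V_j)/p_j$ is

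$$\sum_{\mathbf x}\mu_j(x_j)\,\big(r_j^*(x_j)-V_j\big)\prod_{l\ne j}p_l(x_l\mid u_l).$$

This is the mean of $r_j^*-V_j$ under the same centralized rule, after plant $j$ is replaced by the plant $\mu_j$, which ignores actions. In that system $x_j$ has law $\mu_j$, so the mean is zero. Hence $E\,\psi_{j,0}=E\,G_j-V_j$, and (a) follows.

*Part (b).* By (3.7), $pW=Z\,p_\lambda e^{\lambda\psi_\lambda}$. Therefore

$$E_\pi\exp\Big(\lambda\sum_jG_j\Big)=\Big(\prod_jZ_j\Big)\,E_\pi^\lambda\exp\Big(\lambda\sum_j\psi_{j,\lambda}\Big).$$

Under separate play, the last expectation equals 1. For $0<\lambda\le1/C$ it is at most 1, by (3.10) and the concavity of $y\mapsto y^{\lambda C}$. For $\lambda<0$, (3.10) gives $E_\pi^\lambda\sum_j\psi_{j,\lambda}\le0$, so Jensen's inequality shows that it is at least 1. In both cases separate play is optimal. □

**Corollary 3.1** *Take $n$ copies of a task as in Theorem 3.2, without extra bits. Suppose $G$ is not almost surely constant under $\phi^*$, and let $\Lambda(\lambda)=\log E_{\phi^*}e^{\lambda G}$. For all sufficiently small $\varepsilon>0$,*

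$$\lim_{n\to\infty}-\frac1n\log\max_\pi\Pr\nolimits_\pi\Big(\sum_jG_j\ge n(V+\varepsilon)\Big)=\sup_\lambda\big[\lambda(V+\varepsilon)-\Lambda(\lambda)\big].$$

**Proof** The function $\Lambda$ is strictly convex and $\Lambda'(0)=V$. For $0<\varepsilon\le\Lambda'(\lambda_0)-V$, the supremum is therefore attained in $(0,\lambda_0]$. Part (b) and Markov's inequality bound the probability from above at the stated rate. By Cramér's theorem, separate play attains this rate. □

The linear order in (a) is tight. If the bit to be guessed in Section 3.2 equals 1 with probability $2/3$, then the task has a margin, and sending the bits of $B$ tasks gains $B/3$. The example with a fair bit shows that (a) needs a margin.

Part (b) needs a margin too, as Feige's game [9] shows. Two agents see independent fair bits. Both must name the same agent and state that agent's bit. The value is $1/2$.

In two copies, let the agents name agent 1 in the first copy and agent 2 in the second. Agent 1 states its first-copy bit twice, and agent 2 states its second-copy bit twice. They win both copies with probability $1/2$ and lose both otherwise. This beats separate play for every $\lambda>0$.

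## 4 Infinite horizon $Q_{\mathrm{BG}}$

With a one-step delay, joint beliefs let us apply the preceding results one stage at a time. This removes the exponential dependence on the horizon.

Let each task have rewards in $[0,1]$ and the same discount factor $\gamma\in(0,1)$. By [15], its infinite-horizon $Q_{\mathrm{BG}}$-value function exists and satisfies

$$Q(b,\mathbf a)=R(b,\mathbf a)+\gamma\,U(b,\mathbf a),\qquad U(b,\mathbf a)=\max_\beta\sum_{\mathbf o}P(\mathbf o\mid b,\mathbf a)\,Q(b^{\mathbf{ao}},\beta(\mathbf o)).\tag{4.1}$$

Here $b$ is a joint belief, $R(b,\mathbf a)$ is the expected reward, and $b^{\mathbf{ao}}$ is the updated belief. The maximum is over Bayesian game policies $\beta(\mathbf o)=(\beta_1(o_1),\dots,\beta_m(o_m))$. We have $0\le Q\le1/(1-\gamma)$.

Task $j$ has value $V_j=\max_{\mathbf a}Q_j(b_j^0,\mathbf a)$, where $b_j^0$ is its initial belief. Let $\mathcal O=\prod_i\mathcal O_i$, and let $K_1$ be the constant (3.2) for $h=2$.

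**Theorem 4.1** *Suppose all delays equal 1 and, in every task, $P(\mathbf o\mid b,\mathbf a)\ge\rho/|\mathcal O|$ for all $b,\mathbf a,\mathbf o$. With $B$ extra bits in total, the expected discounted reward of the $n$ tasks is at most*

$$\sum_jV_j+3\sqrt{\frac{K_1nB}{(1-\gamma)^3}}.$$

*If, in addition, the Bayesian game in (4.1) has margin $g\in(0,1]$ at every reachable $(b,\mathbf a)$, then it is at most*

$$\sum_jV_j+\frac{2K_1B}{g(1-\gamma)^2}.$$

**Proof** Under any centralized rule, the joint belief $b_j^t$ is the posterior of the state of task $j$. So we may replace the rewards by $R_j(b_j^t,\mathbf a_j^t)$. Telescoping (4.1) gives

$$\sum_j\sum_{t\ge0}\gamma^tR_j(b_j^t,\mathbf a_j^t)\le\sum_jV_j+\sum_{t\ge1}\gamma^tA^t,$$

where

$$A^t=\sum_j\big[Q_j(b_j^t,\mathbf a_j^t)-U_j(b_j^{t-1},\mathbf a_j^{t-1})\big].$$

Fix a policy without extra bits, and condition on the history through the actions of stage $t-1$. Stage $t$ then consists of $n$ tasks of horizon 2 with no choice at their stage 0. Their plants $P(\cdot\mid b_j^{t-1},\mathbf a_j^{t-1})$ are $\rho$-noisy nested. With returns $(1-\gamma)Q_j$, their values are $(1-\gamma)U_j$. For $\lambda\ge0$, Theorem 3.1 gives

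$$E\big[e^{\lambda\gamma^tA^t}\,\big|\,\text{past}\big]\le\exp\frac{3K_1n\lambda^2\gamma^{2t}}{(1-\gamma)^2}.$$

Multiply these bounds over finitely many stages and apply Lemma 2.2. Then let the number of stages grow, using bounded convergence. With $B$ extra bits we obtain

$$E\exp\Big(\lambda\sum_t\gamma^tA^t\Big)\le2^B\exp\frac{3K_1n\lambda^2}{(1-\gamma)^3}.$$

Jensen's inequality and optimization over $\lambda$ give the first bound.

For the second bound, let $\beta_j^t$ attain the maximum in (4.1) at $(b_j^{t-1},\mathbf a_j^{t-1})$, and put

$$\psi_j^t=Q_j(b_j^t,\mathbf a_j^t)-Q_j\big(b_j^t,\beta_j^t(\mathbf o_j^t)\big).$$

Under any centralized rule, $E\sum_j\psi_j^t=E\,A^t$. Apply Lemma 3.2 with $\Psi=1/(1-\gamma)$, so that $C\le2K_1/(g(1-\gamma)^2)$. Since $\gamma^t\le1$, every policy satisfies

$$E\Big[\exp\Big(\frac{\gamma^t}C\sum_j\psi_j^t\Big)\,\Big|\,\text{past}\Big]\le1.$$

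The same steps as before give $E\sum_t\gamma^tA^t\le CB\log2$. □

## 5 The optimal Dec-POMDP value is not additive

We now allow arbitrary dynamics, and the observation sets may differ between tasks. The number of agents and the finite horizon are fixed.

Write $V^*(M)$ for the value of a task $M$ without communication. Write $V_{\mathrm{BG}}(M)$ for its value with a one-step delay; for cumulative rewards, this is the maximal $Q_{\mathrm{BG}}$-value at the initial belief. A product of tasks is run simultaneously, and the returns are added.

The proof below uses one task as a channel for another. The danger that a multi-round verifier acts as a channel between provers is known [6].

**Theorem 5.1**

*(a) For all tasks,*

$$V^*(M_1\times\dots\times M_n)\le V_{\mathrm{BG}}(M_1\times\dots\times M_n)=\sum_jV_{\mathrm{BG}}(M_j).$$

*(b) Let $\bar V$ be a function on tasks that vanishes when the return is identically zero. If $V^*(M_1\times M_2)\le\bar V(M_1)+\bar V(M_2)$ for all $M_1,M_2$, then $\bar V\ge V_{\mathrm{BG}}$.*

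*(c) For every task $M$ and every $\eta\in(0,1)$, there is a task $M'$ with $V^*(M')\le V^*(M)+\eta$ and*

$$\lim_{n\to\infty}\frac1nV^*\big((M')^n\big)=V_{\mathrm{BG}}(M')=V_{\mathrm{BG}}(M).$$

**Proof** (a) Communication cannot lower the value. With a one-step delay, every plant is nested. Condition on the response maps of all tasks other than $j$. By Lemma 2.1, task $j$ is then run under a single-task policy, so $E\,G_j\le V_{\mathrm{BG}}(M_j)$. Separate play attains all these bounds.

(b) Given $M_1$, let $M_2$ have zero return. In $M_2$, an action of agent $i$ is one of its observation symbols from $M_1$, and every agent observes the previous joint action. By copying their observations from $M_1$ into their actions in $M_2$, the agents share them with a delay of one step. Hence

$$\bar V(M_1)=\bar V(M_1)+\bar V(M_2)\ge V^*(M_1\times M_2)\ge V_{\mathrm{BG}}(M_1).$$

(c) Add to the state an independent flag, which is on with probability $\eta$ and never changes. Let each action of agent $i$ carry a message of $\ell=\lceil2/\eta\rceil$ symbols from $\mathcal O_i$. If the flag is on, all agents observe all messages at the next stage. Otherwise they observe a blank in place of the messages. The rest of the task is unchanged.

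Conditioning on the flag gives $V^*(M')\le(1-\eta)V^*(M)+\eta$. With a one-step delay, the messages are already known and the flag is only shared randomness. So $V_{\mathrm{BG}}(M')=V_{\mathrm{BG}}(M)$.

In $n$ copies, all agents learn at stage 1 which flags are on. With probability tending to one, at least $n/\ell$ flags are on, and this event is independent of the original tasks. The agents can then relay all their observations with a delay of one step, and obtain $V_{\mathrm{BG}}(M)$ per copy. Part (a) gives the matching upper bound. □

This also shows that Theorem 3.2 needs a restriction on signalling. Let agent 2 be rewarded for repeating, at stage 2, a fair bit that agent 1 saw at stage 1. Then $V^*=1/2$ and $V_{\mathrm{BG}}=1$. By (c), there are $M'$ and $n$ with $V^*((M')^n)>nV^*(M')$.

For this fixed $n$, both sides are continuous in the parameters of the task. The strict inequality therefore survives a small perturbation that makes the plant positive and the best policy unique. Thus separate planning is optimal for every $n$ on one open set of Dec-POMDPs, and fails on another.

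## A Sub-proof of Lemma 3.1: uniform plants

Let $\pi$ be a policy and $\tilde P$ a distribution on $X^n$, and put $D=D(\tilde P\|\text{uniform})$. We construct weights with

$$\sum_jH^2\big(q_j,\nu^{\sigma_j}\big)\le\frac N\kappa\,D.\tag{A.1}$$

**Proof** Group a sample from $\tilde P$ by sites, as $(Y_e)_e$ with $Y_e\in\mathcal O_e^n$. Process the sites one at a time. At site $e$, replace $Y_e$ by copies $Y_e^c$, one for each $c\in\mathcal O_e$. Draw these copies independently from the conditional law of $Y_e$ given all other variables currently present.

This construction has two properties. First, choosing one copy at each processed site always leaves a sample from $\tilde P$. So at the end, for every $x\in X$, the *corner*

$$Y^x=(Y_e^{x_e})_e\in X^n$$

has law $\tilde P$.

Second, processing site $e$ multiplies the relative entropy from the uniform distribution by at most $|\mathcal O_e|$. Indeed, in the chain rule the term for the other variables is unchanged, and the conditional term is multiplied by $|\mathcal O_e|$. So the final array has relative entropy at most $ND$.

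For task $j$, define

$$\phi_j(x)=\pi_j(Y^x).$$

Entry $(i,t)$ of $\phi_j(x)$ depends on $x$ only through the copies chosen at the sites in $I(i,t)$. Hence $\phi_j$ is a random single-task policy. Let $F_j$ be the event that $(Y_e^c)_j=c$ for all $e$ and $c$, and set

$$\sigma_j(\phi)=\frac1\kappa\Pr(F_j,\ \phi_j=\phi).$$

Fix $x\in X$. Let $L_j$ be the list of entries $(Y_e^c)_j$ with $c\ne x_e$. Then

$$F_j=\{(Y^x)_j=x\}\cap\{L_j=\ell\},$$

where $\ell$ is one particular list, whose probability under the uniform distribution is $\kappa N$. Define

$$\zeta_j=\frac{\Pr(L_j=\ell\mid Y^x)}{\kappa N}.$$

Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. Together with the chain rule, this gives

$$\sum_jE\,D\big(\operatorname{law}(L_j\mid Y^x)\,\big\|\,\text{uniform}\big)\le ND.$$

Apply $H^2\le D$ to each term and keep only the entry $\ell$. We obtain

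$$\sum_jE\big(\sqrt{\zeta_j}-1\big)^2\le\frac D\kappa.\tag{A.2}$$

Let $\mathbf 1_{j,u}$ be the indicator of the event that $(Y^x)_j=x$ and $\pi_j(Y^x)=u$. This event depends only on $Y^x$, which has law $\tilde P$. Therefore

$$q_j(x,u)=E\,\mathbf 1_{j,u},\qquad\nu^{\sigma_j}(x,u)=\frac{\Pr(F_j,\ \phi_j(x)=u)}{\kappa N}=E[\mathbf 1_{j,u}\,\zeta_j].$$

By the triangle inequality in $L^2$,

$$\Big(\sqrt{q_j(x,u)}-\sqrt{\nu^{\sigma_j}(x,u)}\Big)^2\le E\Big[\mathbf 1_{j,u}\big(\sqrt{\zeta_j}-1\big)^2\Big].$$

For fixed $j$, the events for different $u$ are disjoint. By (A.2), summing over $u$ and $j$ gives at most $D/\kappa$. Summing over the $N$ values of $x$ proves (A.1). □
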